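\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clust}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof for Scalable Silhouette Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{silhouette} of an element measures how well it fits its cluster. Sarpe, Altieri, Pietracaprina, Pucci and Vandin proved that, for any metric $k$-clustering of $n$ elements, Probability Proportional to Size (PPS) sampling estimates all silhouettes within $4\varepsilon/(1-\varepsilon)$, with probability at least $1-\delta$, from $\bigO(nk\varepsilon^{-2}\log(nk/\delta))$ distances.

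We give a short, self-contained proof of this theorem. We sample around a uniformly random element of each cluster, and never need this element to be central. The triangle inequality bounds the variance of the resulting estimator by an affine function of a single distance, whose mean is the very quantity being estimated. Chebyshev's inequality and a median then give the result. The proof also halves the error bound, and its cost bounds hold in every execution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering must often be judged from the data alone. The silhouette of \citet{Rousseeuw} does so by comparing, for each element, its average distance to its own cluster with its average distance to the nearest other cluster. Evaluating these averages from the definition takes quadratically many distances. Replacing them by averages over uniform samples is unreliable, since a few remote elements can dominate an average and yet be missed by the sample.

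The main theorem of \citet[Theorem~1]{Sarpe}, which builds on \citet{Altieri}, overcomes this difficulty by PPS sampling. Their proof shows that a preliminary sample of each cluster probably contains a central element. It then invokes a lemma of \citet{CCK15}, by which distances from such an element give sampling probabilities that suit all queries at once.

We show that central elements can be left out of the argument. Call the element that defines the sampling probabilities the \emph{pivot}, and suppose that we want the average distance $\mu$ from an element $e$ to a cluster. For \emph{every} pivot $c$, one draw gives an unbiased estimate with variance at most
\[
\mu^2+2\mu\, d(e,c).
\]
If $c$ is uniform in the cluster, then the mean of $d(e,c)$ is $\mu$ by definition, so the variance is at most $3\mu^2$. No other geometric fact is needed.

\smallskip
\textbf{Our contributions.}
\begin{itemize}
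\item We prove the theorem of \citet{Sarpe} from the triangle inequality, Chebyshev's inequality and the union bound. There is no selection of a good pivot, no ranking of distances, no split into near and far elements, and no random sample size to control.
\item The statement we obtain is slightly stronger. The error is $2\varepsilon/(1-\varepsilon)$, and the bounds on the numbers of samples and distances are deterministic.
\end{itemize}

Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:methods} contains the algorithm and the proof, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelims}

We work in the setting of \citet{Sarpe}. A dataset $V$ consists of $n$ distinct elements of a metric space with distance $d$. A \emph{$k$-clustering} $\clust$ partitions $V$ into $k\ge2$ non-empty clusters. For $e\in V$ and $C\in\clust$, write
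\[
\mu_C(e)=\frac1{|C|}\sum_{x\in C}d(e,x).
\]
Since the elements are distinct, $\mu_C(e)>0$ unless $C=\{e\}$. If $e$ belongs to a cluster $C$ with $|C|\ge2$, its \emph{silhouette} $s(e)$ is defined by
\begin{equation}\label{eq:silh}
a(e)=\frac{|C|}{|C|-1}\,\mu_C(e),\qquad
b(e)=\min_{C'\in\clust\setminus\{C\}}\mu_{C'}(e),\qquad
s(e)=\frac{b(e)-a(e)}{\max\{a(e),b(e)\}}.
\end{equation}
If $e$ is alone in its cluster, then $s(e)=0$. The silhouette of the clustering is $s(\clust)=\frac1n\sum_{e\in V}s(e)$.

In \emph{PPS sampling}, each element receives a positive size and is drawn with probability proportional to that size. The \emph{sample complexity} of an algorithm counts all the elements it draws.

\section{Related work}\label{sec:related}

We review the known ways of estimating the averages $\mu_C(e)$ within the required budget. For heuristic approaches to the silhouette, see \citet{Sarpe}. Lemma numbers for \citet{CCK15} refer to the arXiv version.

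\textbf{Well-positioned elements.} \citet{Altieri} and \citet{Sarpe} use pivots whose median distance to the cluster is within a factor $2$ of the smallest possible. They show that their preliminary sample probably contains one, and import the resulting bound on the sampling probabilities \citep[Lemma~4.6]{CCK15}, whose proof treats near and far elements separately. Chernoff bounds then control the error and the sizes of two Poisson samples. The size of the second sample also requires a bound on the sum of the sampling probabilities.

\textbf{Random pivots.} The argument closest to ours is that of \citet[Lemmas~4.1--4.3]{CCK15}, and we follow its plan: bound the variance given the pivots, then average over them. Their conditional bound is proportional to $1/(1-q)$, where $q$ is the normalized rank of the nearest pivot in order of distance from $e$. It too is proved by a near/far split. For a single pivot, the average of this bound is not $\bigO(1)$, so they take at least two pivots and sum over the distribution of the smallest rank. The two triangle inequalities we use also occur in their proof. Our step is to combine them into a bound that is affine in $d(e,c)$. This removes the split, the ranks and the second pivot, and makes the averaging immediate.

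\textbf{Sensitivity sampling.} Coreset constructions \citep{LS10,FL11} and the one2all probabilities of \citet{CCK18} sample around an approximately optimal solution. In that setting, case-free bounds from the triangle inequality are known; see \citet[Lemma~2.2]{BLK17} for squared distances. To use this route here, one first computes an approximate $1$-median of each cluster and proves its approximation ratio with high probability. One then conditions on this event and analyzes the sample. Our proof has no counterpart of the first stage.

\textbf{Other ingredients.} Our sampling probabilities are the average of the two terms of which \citet{CCK15} take the maximum. With squared distances, the same mixture is used around a random center for $k$-means seeding \citep{BLHK16}, and around the mean for lightweight coresets \citep{BLK18}. The size we give an element is the pivoting upper bound of \citet{CDPW14}. The estimator for PPS sampling with replacement is due to \citet{HH43}, and amplification by a median is standard \citep{JVV86,AMS99}. The proof below assumes no result from any of these works.

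\section{Methods}\label{sec:methods}

We treat individual elements in Section~\ref{subsec:local} and the whole clustering in Section~\ref{subsec:global}.

\subsection{Estimating the silhouette of each element}\label{subsec:local}

\begin{problem}\label{prob:local}
Using few distance computations, find values $\widehat s(e)$, for $e\in V$, such that $\max_{e\in V}|\widehat s(e)-s(e)|$ is small with high probability.
\end{problem}

The following theorem answers Problem~\ref{prob:local}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm based on PPS sampling which, given a dataset $V$, a $k$-clustering $\clust$ and $\varepsilon,\delta\in(0,1)$, returns an estimate $\widehat s(e)$ for each $e\in V$, with the following guarantees.
\begin{enumerate}
\item With probability at least $1-\delta$, all $e\in V$ satisfy $|\widehat s(e)-s(e)|\le 2\varepsilon/(1-\varepsilon)$.
\item In every execution, the sample complexity is $\bigO(k\varepsilon^{-2}\log(nk/\delta))$ and the number of distance computations is $\bigO(nk\varepsilon^{-2}\log(nk/\delta))$.
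\end{enumerate}
\end{theorem}

This implies Theorem~1 of \citet{Sarpe}, which asserts the existence of such an algorithm with error $4\varepsilon/(1-\varepsilon)$, and with the cost bounds holding with probability $1-\delta$. Our algorithm has the same two phases as theirs. It differs in drawing with replacement, around one pivot at a time, and in taking a median.

\subsubsection{Algorithm}\label{subsubsec:alg}

Let $t=\lceil48/\varepsilon^2\rceil$, and let $r$ be the smallest odd integer with $r\ge\log_2(nk/\delta)$.

\smallskip
\textbf{Phase 1 (PPS sampling).} For each cluster $C$ with $|C|\ge2$, run $r$ independent \emph{trials}. A trial has three steps.
\begin{enumerate}
\item Choose a pivot $c\in C$ uniformly at random, and compute $d(c,x)$ for all $x\in C$.
\item Give each $x\in C$ the size $w(x)=\mu_C(c)+d(c,x)>0$. The sizes sum to $2|C|\mu_C(c)$, so the PPS probabilities are
\[
p(x)=\frac{w(x)}{2|C|\,\mu_C(c)}.
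\]
\item Draw $x_1,\dots,x_t$ independently from $p$.
\end{enumerate}

\textbf{Phase 2 (Silhouette estimation).} For each $e\in V$, each trial on a cluster $C$ gives the value
\begin{equation}\label{eq:Y}
Y=\frac1t\sum_{i=1}^t\frac{d(e,x_i)}{|C|\,p(x_i)}.
\end{equation}
Let $\widehat\mu_C(e)$ be the median of these $r$ values. If $|C|=1$, let $\widehat\mu_C(e)=\mu_C(e)$, which is a single distance. Compute $\widehat a(e)$, $\widehat b(e)$ and $\widehat s(e)$ from~\eqref{eq:silh}, with $\widehat\mu$ in place of $\mu$. If $e$ is alone in its cluster, set $\widehat s(e)=0$.

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{subsubsec:proof}

We first bound the mean squared error of one trial.

\begin{lemma}\label{lem:variance}
Let $e\in V$, let $C$ be a cluster with $|C|\ge2$, and put $\mu=\mu_C(e)$. The value $Y$ in~\eqref{eq:Y} satisfies $\E[(Y-\mu)^2]\le3\mu^2/t$.
\end{lemma}

\begin{proof}
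Condition on the pivot $c$. Then $Y$ is the average of $t$ independent copies of $Z=d(e,x)/(|C|p(x))$, where $x$ is drawn from $p$, and $\E[Z\mid c]=\sum_{x\in C}d(e,x)/|C|=\mu$.

Put $R=\mu+d(e,c)$. Clearly $d(e,c)\le R$. Averaging $d(c,y)\le d(c,e)+d(e,y)$ over $y\in C$ shows that $\mu_C(c)\le R$ as well. Hence
\[
0\le Z=\frac{2\mu_C(c)\,d(e,x)}{w(x)}
\le2\,\frac{\mu_C(c)\,d(e,c)+\mu_C(c)\,d(c,x)}{w(x)}
\le2\,\frac{\mu_C(c)\,R+R\,d(c,x)}{w(x)}=2R.
\]
So $Z^2\le2RZ$, and therefore
\[
t\,\E[(Y-\mu)^2\mid c]=\Var(Z\mid c)\le2R\mu-\mu^2=\mu^2+2\mu\,d(e,c).
\]
Since $c$ is uniform in $C$, we have $\E[d(e,c)]=\mu$. Taking expectations proves the claim.
\end{proof}

Let $\mathcal E$ be the event that $|\widehat\mu_C(e)-\mu_C(e)|\le\varepsilon\mu_C(e)$ for all $e\in V$ and $C\in\clust$. The next lemma is the usual median argument.

\begin{lemma}\label{lem:median}
The event $\mathcal E$ has probability at least $1-\delta$.
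\end{lemma}

\begin{proof}
Singleton clusters are handled exactly, so fix $e$, $C$ and $\mu$ as in Lemma~\ref{lem:variance}. Say that a trial \emph{fails} if $|Y-\mu|>\varepsilon\mu$. By Chebyshev's inequality, this has probability at most $3/(t\varepsilon^2)\le1/16$. If the median differs from $\mu$ by more than $\varepsilon\mu$, then some set of more than $r/2$ trials all fail. The trials are independent and there are at most $2^r$ such sets, so this has probability at most $2^r16^{-r/2}=2^{-r}\le\delta/(nk)$. Now take a union bound over the at most $nk$ pairs $(e,C)$.
\end{proof}

One identity takes us from average distances to silhouettes.

\begin{lemma}\label{lem:silh}
If $\mathcal E$ holds, then $|\widehat s(e)-s(e)|\le2\varepsilon/(1-\varepsilon)$ for all $e\in V$.
\end{lemma}

\begin{proof}
If $e$ is alone in its cluster, both values are $0$. Otherwise drop $e$ from the notation, and put $M=\max\{a,b\}$ and $\widehat M=\max\{\widehat a,\widehat b\}$. Minima and maxima are monotone and commute with multiplication by $1\pm\varepsilon$. Thus $\widehat a$, $\widehat b$ and $\widehat M$ all have relative error at most $\varepsilon$. From $\widehat M\widehat s=\widehat b-\widehat a$ and $Ms=b-a$ we get
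\[
\widehat M\,|\widehat s-s|
=\bigl|(\widehat b-b)-(\widehat a-a)-s(\widehat M-M)\bigr|
\le\varepsilon\bigl(b+a+|b-a|\bigr)=2\varepsilon M.
\]
Divide by $\widehat M\ge(1-\varepsilon)M>0$.
\end{proof}

Lemmas~\ref{lem:median} and~\ref{lem:silh} give part~1 of Theorem~\ref{thm:main}. For part~2, the algorithm draws at most $kr(t+1)$ elements, pivots included. It computes at most $r\sum_{C\in\clust}|C|=rn$ distances in Phase~1, and at most $nkrt$ in Phase~2. Since $t=\bigO(\varepsilon^{-2})$ and $r=\bigO(\log(nk/\delta))$, the theorem follows.\qed

\medskip
The next example is not part of the proof. It shows how the averaging absorbs a poor pivot.

\begin{example}
Let $C\subset\mathbb R$ consist of the point $1$ and of $m-1$ points in $[0,\eta]$, one of which is $e=0$. As $\eta\to0$, the ratio $\Var(Z\mid c)/\mu^2$ tends to $2m-1$ for the pivot $c=1$, and to $(m-1)/(m+1)$ for every other pivot. The poor pivot is chosen with probability $1/m$, so the average of these limits tends to $3$ as $m\to\infty$. In particular, the constant in Lemma~\ref{lem:variance} cannot be lowered.
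\end{example}

\subsection{Estimating the silhouette of a clustering}\label{subsec:global}

As in \citet{Sarpe}, the local estimates yield a global one. Let $\widehat s(\clust)=\frac1n\sum_{e\in V}\widehat s(e)$. Averaging part~1 of Theorem~\ref{thm:main} shows that, with probability at least $1-\delta$,
\[
|\widehat s(\clust)-s(\clust)|\le\frac{2\varepsilon}{1-\varepsilon}.
\]
Their two-phase estimator evaluates $\widehat s(e)$ only at a few random elements, and its cost is preserved too. Indeed, Phase~1 takes $\bigO(n\log(nk/\delta))$ distances, after which any one value $\widehat s(e)$ takes $\bigO(k\varepsilon^{-2}\log(nk/\delta))$.

\section{Conclusions}\label{sec:conclusions}

The silhouette approximation theorem of \citet{Sarpe} follows from a single variance bound. Because this bound holds for every pivot and is affine in the distance from the query to the pivot, one uniformly random pivot per trial is enough. Our concern has been the proof: we have not compared this variant with their algorithm experimentally, nor studied its distributed implementation.

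\end{document}
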